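# Critical Points of Smooth Vector Valued Functions When the Order Cone Has Empty Interior

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the weak slope of Degiovanni, Lucchetti and Ribarska for smooth maps from $\ell^2$ into a Banach space with order cone $P$. The slope is taken with respect to a nonempty closed convex set $P_0\subset P\setminus\{0\}$ such that $P_0+P\subset P_0$. If $P_0\subset\operatorname{int}P$, criticality is a first order condition. In every other case, we show that the weak slope of a norm one linear functional on an arbitrary closed subset of $\ell^2$ is reproduced by a $C^\infty$ map having a continuous field of descent directions. As a consequence, the critical points given by the vector Mountain pass theorem and by Ljusternik-Schnirelman theory need not be critical for any locally Lipschitz scalarization. Moreover, the sets of parameters for which the origin is critical in a smooth one-parameter family are then exactly the $\mathbf\Pi^1_2$ sets, while in the first case they are exactly the closed sets.

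*Keywords:* Vector optimization, weak slope, Peano's theorem, projective sets

*2020 Mathematics Subject Classification:* 58E05, 58E17, 49J52, 03E15

## 1. Introduction

In the approach of Smale [18], a point is critical for several smooth objectives if no direction decreases all of them to first order. This idea and its extension to locally Lipschitz maps [14] rely on the order cone having interior points. In order to include targets such as $L^p$ with $p<\infty$, Degiovanni, Lucchetti and Ribarska [4] defined critical points through local deformations, extending the scalar weak slope of [3, 5]. They proved a Mountain pass theorem and a Ljusternik-Schnirelman theorem for an arbitrary closed convex cone $P$, the descent being measured by a convex set $P_0\subset P$. Lucchetti, Revalski and Théra [13] then localized the mountain pass point. Bednarczuk, Miglierina and Molho [2] related it to a minimax problem, for $C^1$ maps between Euclidean spaces ordered by the orthant.

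It is natural to ask whether, for smooth maps, the conclusions of [4] can be improved to a differential condition. Some care is clearly needed. For $f:\mathbb R\to L^p(0,1)$ given by $f(x)(s)=x+x^2|\log s|$, the origin is critical although $f'(0)=1$. Here, however, $f'(x)$ changes sign for every $x<0$, so the origin is a limit of equilibria in Smale's sense. One might therefore hope for a limiting multiplier rule, or for a rule involving nonlinear scalarizations.

Our purpose is to show that no such improvement is possible. We assume $P_0+P\subset P_0$, as in the model examples of [4]. The case $P_0\subset\operatorname{int}P$ is elementary: for $C^1$ maps on a Hilbert space one recovers Smale's notion. For *every* other pair $(P,P_0)$ we prove the following.

- The weak slope of a height function on any closed subset of a separable Hilbert space is reproduced by a $C^\infty$ map $f$ for which $f'(x)v(x)=-p_0$ at all points. Here $v$ is a bounded continuous vector field and $p_0\in P_0$ (Theorem 4.1).
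- The hypotheses of the two min-max theorems of [4] are satisfied by $C^\infty$ maps, on a Hilbert space and on a Hilbert manifold respectively, none of whose locally Lipschitz scalarizations has a critical point (Theorems 5.2 and 5.3).
- For smooth one-parameter families on $\ell^2$, the sets of parameters at which the origin is critical are exactly the $\mathbf\Pi^1_2$ sets (Theorem 6.1). Thus criticality has no characterization of lower projective complexity than its definition.

For $L^p(0,1)$ with $1\le p<\infty$ and $P_0=\{y\ge1\}$, we also construct a $C^\infty$ map on $\ell^2$ with such a field $v$ and with *all* points critical (Theorem 4.3).

The constructions rest on the failure of Peano's theorem in Hilbert space, due to Yorke [19] and Godunov [8]; see also [7, 9, 17]. We need a version of this phenomenon in which the equation has a $C^\infty$ first integral vanishing only where solutions are missing. For earlier examples of natural sets at the second projective level we refer to [1, 12].

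Section 2 fixes the notation and treats the elementary case. The first integral is built in Section 3 and the realization theorem is proved in Section 4. Section 5 deals with the min-max theorems, and Section 6 with the complexity of criticality.

## 2. Preliminaries

Throughout, $Y$ is a real Banach space, $P\subset Y$ is a closed convex cone, and $P_0\subset P$ is a nonempty closed convex set with
$$0\notin P_0,\qquad P_0+P\subset P_0 .$$
In particular $cP_0+P=cP_0$ for $c>0$. By separation we fix $\lambda_0\in Y^*$ with $\lambda_0\ge1$ on $P_0$. Necessarily $\lambda_0\ge0$ on $P$. We write $H=\ell^2$.

**Definition 2.1** ([4]). Let $X$ be a metric space, $f:X\to Y$ continuous, $x\in X$ and $\sigma\ge0$. A continuous map $\mathcal H:\mathrm B_\delta(x)\times[0,\delta]\to X$, where $\delta>0$, is *$\sigma$-admissible* at $x$ if, on its domain,
$$d(\mathcal H(\xi,t),\xi)\le t,\qquad f(\xi)-f(\mathcal H(\xi,t))\in\sigma tP_0+P .$$
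The *weak slope* $|d_{P_0}f|(x)$ is the supremum of the numbers $\sigma$ for which such a map exists. The point $x$ is *critical* if this supremum is $0$, and *regular* otherwise.

The critical set is closed, and criticality is unaffected by locally bi-Lipschitz changes of variable. For $Y=\mathbb R$, $P=[0,+\infty[$ and $P_0=[1,+\infty[$, we write $|df|$.

**Definition 2.2.** A *descent field* for a $C^1$ map $f:X\to Y$ on a Hilbert space or manifold is a continuous vector field $v$ with $f'(x)v(x)\in-P_0$ for all $x$. A *scalarization* is a locally Lipschitz function $\varphi:Y\to\mathbb R$ such that $\varphi(y-tp)\le\varphi(y)-t$ for all $y\in Y$, $p\in P_0$ and $t\ge0$.

**Remark 2.3.** Let $v$ be a descent field on a Hilbert space. As $(\xi,t)\to(x,0^+)$ we have $f(\xi+tv(x))=f(\xi)+tf'(x)v(x)+o(t)$. Hence, for every scalarization $\varphi$, the Clarke derivative of $\varphi\circ f$ at $x$ in the direction $v(x)$ is at most $-1$, and
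$$|d(\varphi\circ f)|(x)\ge 1/\|v(x)\| .$$
This bound is locally uniform and independent of $\varphi$. So there are no convergent sequence $(x_n)$ and scalarizations $\varphi_n$ with $|d(\varphi_n\circ f)|(x_n)\to0$. On a manifold the same conclusion follows by using charts.

Every $\lambda\in Y^*$ with $\lambda\ge1$ on $P_0$ is a scalarization. In $L^p(0,1)$ with $P_0=\{y\ge1\}$, this covers all nonzero positive functionals, up to a factor.

**Proposition 2.4.** *Assume $P_0\subset\operatorname{int}P$. Let $X$ be a Hilbert space and $f\in C^1(X,Y)$. Then $x$ is regular if and only if $f'(x)v\in-P_0$ for some $v\in X$. This is an open condition on the operator $f'(x)$.*

*Proof.* Let $\mathcal H$ be $\sigma$-admissible with $\sigma>0$. The vectors $v_t=(\mathcal H(x,t)-x)/t$ are bounded, and $f'(x)v_t+o(1)\in-\sigma P_0$ as $t\to0$. Since $P_0$ is weakly closed, a weak cluster point $v$ satisfies $f'(x)(v/\sigma)\in-P_0$.

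Conversely, if $f'(x)v=-p$ with $p\in P_0$, then $2p\in p+\operatorname{int}P\subset\operatorname{int}P_0$. Thus every operator close to $f'(x)$ maps $2v$ into $-P_0$. By integration along segments, $\xi+tv/\|v\|$ is $\sigma$-admissible with $\sigma=1/(2\|v\|)$. □

In the opposite case we shall work in a suitable plane of $Y$.

**Lemma 2.5.** *If $P_0\not\subset\operatorname{int}P$, there exist $p_0\in P_0$ and $w\in\ker\lambda_0$ such that:*

(a) *$cp_0\in P_0$ if and only if $c\ge1$;*

(b) *$cp_0-bw\notin P$ for all $c\in\mathbb R$ and $b>0$.*

*Proof.* Take $p\in P_0\setminus\operatorname{int}P$. The set $\{c:cp\in P_0\}$ has the form $[c_0,+\infty[$ with $c_0>0$. Then $p_0=c_0p$ satisfies (a) and is not interior to $P$.

The closed convex set $p_0-P$ contains $0$ but is not a neighborhood of $0$. By Baire's theorem it is not absorbing, so there is $w$ with $p_0-bw\notin P$ for all $b>0$. This gives (b): if $cp_0-bw\in P$, we could add a positive multiple of $p_0$ to make $c>0$, and divide by $c$. Finally, (b) is preserved when a multiple of $p_0$ is subtracted from $w$, so we may assume $\lambda_0(w)=0$. □

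We also recall a standard fact. Let $Z$ be a closed subset of a separable Hilbert space and let $\varepsilon>0$. Then there is a $C^\infty$ function $k$, with bounded derivatives of each order, such that
$$0\le k\le1,\qquad k^{-1}(0)=Z,\qquad\|k'\|\le\varepsilon .\tag{1}$$
Indeed, the complement of $Z$ is a countable union of open balls, and it suffices to add radial bump functions of these balls with rapidly decreasing positive coefficients. Since $k\ge0$, we have $k'=0$ on $Z$.

## 3. A Smooth First Integral

Let $e_0,e_1,\dots$ be the canonical basis of $H$ and let $Se_n=e_{n+1}$. Choose smooth functions $\chi_1:\mathbb R\to[0,3]$ and $\chi_2:\mathbb R\to[0,1]$ such that
$$\chi_1=3\text{ on }[0,4],\qquad\chi_1=0\text{ on }[16,+\infty[,\qquad\chi_2(0)=1,\qquad\chi_2=0\text{ on }[1,+\infty[ .$$
Set
$$W(u)=\chi_1(\|u\|^2)\,Su+\chi_2(\|u\|^2)\,e_0 .$$
The combination of a shift with a source in the first coordinate goes back to Kakutani [11]. We have $\|W\|\le13$, $W(u)=0$ for $\|u\|\ge4$, and each derivative of $W$ is bounded.

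Every solution of
$$u'(r)=W(u(r)/r),\qquad r>0,\tag{2}$$
extends to $]0,+\infty[$ and is $13$-Lipschitz. It therefore has a limit $u(0)$ as $r\to0$.

**Lemma 3.1.** *No solution of (2) has $u(0)=0$.*

*Proof.* Suppose $u(0)=0$ and put $m(r)=\|u(r)\|/r$. The coordinates of $u$ satisfy
$$u_0(r)=\int_0^r\chi_2(m(s)^2)\,ds,\qquad u_{n+1}(r)=\int_0^r\chi_1(m(s)^2)\,\frac{u_n(s)}s\,ds .$$
By induction they are nonnegative and nondecreasing, so $\|u\|$ is nondecreasing. If $m\ge1$ everywhere, the same formulas give $u\equiv0$, which is absurd. Hence $m(r)<1$ for some $r$.

For $s\in[r/2,r]$ we have $m(s)\le2m(r)<2$. It follows that $u_{n+1}(r)\ge(3\log2)\,u_n(r/2)$ for all $n$, whence
$$m(r/2)\le\frac2{3\log2}\,m(r).$$
Since $3\log2>2$, we can iterate, and we obtain $m(s)\to0$ as $s\to0$. But then $u_0(s)/s\to\chi_2(0)=1$, in contradiction with $u_0(s)/s\le m(s)$. □

Now define $V(r,u)=W(u/r)$ for $r>0$ and $V(r,u)=0$ for $r\le0$. Let
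$$R=\,]-\infty,0]\times\{0\},\qquad\Omega=(\mathbb R\times H)\setminus R .$$
The map $V$ is smooth on the open set $\Omega$. By Lemma 3.1, every maximal solution of $u'=V(r,u)$ in $\Omega$ is defined on all of $\mathbb R$, and it is constant on $]-\infty,\|u(0)\|/4]$.

Denote by $s\mapsto U(s;r,u)$ the solution through $(r,u)\in\Omega$. Then $U$ is smooth on $\mathbb R\times\Omega$ and
$$\|U(s;r,u)-u\|\le13\,|s-r| .\tag{3}$$

**Theorem 3.2.** *There is a $C^\infty$ function $h:\mathbb R\times H\to[0,1]$ such that:*

(i) *$h^{-1}(0)=R$, and all derivatives of $h$ vanish on $R$;*

(ii) *$h(s,U(s;r,u))=h(r,u)$ for all $(r,u)\in\Omega$ and $s\in\mathbb R$;*

(iii) *$h'(r,u)(1,V(r,u))=0$ for all $(r,u)$;*

(iv) *each derivative of $h$ is bounded on $\{r\le1\}$.*

*Proof.* The function $\rho(r,u)=\|U(0;r,u)\|$ is smooth and positive on $\Omega$. Put $h=\exp(-1/\rho^2)$ on $\Omega$ and $h=0$ on $R$. Then (ii) holds.

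Each of the inequalities $\|u\|>4r$ and $\rho>4r$ implies that the solution through $(r,u)$ is constant between the times $0$ and $r$, so that $\rho=\|u\|$. Consequently
$$\rho(r,u)\le\max\{\|u\|,4r\}\le4\operatorname{dist}((r,u),R).\tag{4}$$

We claim that, for every $j\ge0$,
$$\|D^jh\|\le C_j\min\{1,\rho^2\}\qquad\text{on }\Omega\cap\{r\le1\}.\tag{5}$$
Here and below, $C_j$ denotes various constants depending only on $j$. On the open subset of $\Omega$ where $\|u\|>4r$ we have $h=\exp(-1/\|u\|^2)$, and (5) is clear.

Fix then a point with $0<r\le1$ and $\|u\|\le4r$. Write $\rho=\rho(r,u)$, so that $\rho\le4r$, and set $\tau=\rho/8$. Let $\Theta(\theta,\omega)$ be the flow of the autonomous field $\omega-W(\omega)$. For $(\tilde r,\tilde u)$ near $(r,u)$ we have $\rho(\tilde r,\tilde u)>4\tau$. Therefore
$$U(0;\tilde r,\tilde u)=U(\tau;\tilde r,\tilde u)=\tau\,\Theta\big(\log(\tilde r/\tau),\,\tilde u/\tilde r\big),\tag{6}$$
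where the last equality follows from (2) by the substitution $\omega=u(s)/s$, $s=\tilde re^{-\theta}$.

The field $\omega-W(\omega)$ has linear growth and bounded derivatives of each positive order. Applying Gronwall's lemma inductively to the variational equations, we get
$$\|D^j\Theta(\theta,\omega)\|\le C_je^{C_j\theta}\qquad\text{for }\theta\ge0,\ \|\omega\|\le4 .$$
At our point, $2\le e^\theta=r/\tau\le8/\rho$ and $1/r\le4/\rho$. Differentiating (6) with $\tau$ fixed, we obtain $\|D^j(\rho^2)\|\le C_j\rho^{-C_j}$. Hence $\|D^jh\|\le C_j\rho^{-C_j}e^{-1/\rho^2}$. Since $\rho\le4$, this proves (5).

By (4) and (5), the extension of $D^jh$ by zero on $R$ is differentiable at each point of $R$, with derivative zero. By induction $h$ is of class $C^\infty$, and (i) and (iv) hold. Assertion (iii) follows from (ii) on $\Omega$ and from (i) on $R$. □

## 4. The Realization Theorem

**Theorem 4.1.** *Assume $P_0\not\subset\operatorname{int}P$ and let $p_0$ be as in Lemma 2.5. Let $E$ be a separable Hilbert space, $g\in E^*$ with $\|g\|=1$, and $Z\subset E$ closed. Then there is a $C^\infty$ map $f:E\times H\to Y$ such that:*

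(i) *there is a continuous vector field $v$ with $\|v\|\le2$ and $f'v=-p_0$ everywhere;*

(ii) *$f^{-1}(cp_0-P)=\{x\in Z:g(x)\le c\}\times\{0\}$ for every $c\in\mathbb R$;*

(iii) *$|d_{P_0}f|\ge1/2$ outside $Z\times\{0\}$;*

(iv) *$|d_{P_0}f|(x,0)=|d(g|_Z)|(x)$ for every $x\in Z$.*

*If $Z_\mu$, $\mu\in\mathbb R$, are the sections of a closed subset of $\mathbb R\times E$, the corresponding maps can be chosen jointly of class $C^\infty$ in $(\mu,x,u)$.*

*Proof.* Take $w$ from Lemma 2.5 and $k$ as in (1) with $\varepsilon=1/13$. Define
$$f(x,u)=g(x)\,p_0+h(k(x),u)\,w .\tag{7}$$
In the presence of a parameter, choose $k$ on $\mathbb R\times E$. Note that $h(k(x),u)$ vanishes exactly on $Z\times\{0\}$, and that $(k(x),u)\in\Omega$ at all other points. Assertion (ii) follows from Lemma 2.5(b) and $\lambda_0(p_0)>0$.

Let $\nu$ be the unit vector with $g(\nu)=1$, and set
$$v(x,u)=-\big(\nu,\ (k'(x)\nu)\,V(k(x),u)\big).$$
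This field is smooth outside $Z\times\{0\}$. It is continuous at the points of $Z\times\{0\}$, because $V$ is bounded and $k'=0$ on $Z$. Clearly $\|v\|\le2$, and $f'v=-p_0$ by Theorem 3.2(iii). This proves (i).

On a ball disjoint from $Z\times\{0\}$, consider
$$((\xi,\eta),t)\longmapsto\big(\xi',\,U(k(\xi');k(\xi),\eta)\big),\qquad\xi'=\xi-\tfrac t2\nu .$$
By (3) this map moves points by at most $t$. By Theorem 3.2(ii) it changes $f$ by exactly $-\frac t2p_0$. This proves (iii).

To prove (iv), let $x\in Z$ and $\sigma>0$. Suppose first that $\mathcal H$ is $\sigma$-admissible for $f$ at $(x,0)$. For $\xi\in Z$ and $t>0$ write $\mathcal H((\xi,0),t)=(\xi',\eta')$. Then
$$(g(\xi)-g(\xi'))\,p_0-h(k(\xi'),\eta')\,w\in\sigma tP_0\subset P .$$
Lemma 2.5(b) gives $h(k(\xi'),\eta')=0$, so $\xi'\in Z$ and $\eta'=0$. Then Lemma 2.5(a) gives $g(\xi')\le g(\xi)-\sigma t$. Hence $|d(g|_Z)|(x)\ge\sigma$.

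Conversely, let $\mathcal K:(\mathrm B_\delta(x)\cap Z)\times[0,\delta]\to Z$ be $\sigma$-admissible for $g|_Z$. The map $(\mathcal K(\xi,t)-\xi)/t$ is continuous on a relatively closed subset of $\mathrm B_\delta(x)\times\,]0,\delta]$. Its values lie in the convex set
$$\{z\in E:\ \|z\|\le1,\ g(z)\le-\sigma\}.$$
By Dugundji's theorem [6], it has a continuous extension $q$ to $\mathrm B_\delta(x)\times\,]0,\delta]$ with values in the same set. Put $\xi'=\xi+tq(\xi,t)$ for $t>0$ and $\xi'=\xi$ for $t=0$. Then $\xi'$ depends continuously on $(\xi,t)$. Define $\mathcal H((\xi,\eta),t)=(\xi',\eta')$, where
$$\eta'=\begin{cases}U(k(\xi');k(\xi),\eta)&\text{if }(\xi,\eta)\notin Z\times\{0\},\\0&\text{if }(\xi,\eta)\in Z\times\{0\}.\end{cases}$$
Since $\xi\in Z$ implies $\xi'\in Z$, in both cases we have
$$h(k(\xi'),\eta')=h(k(\xi),\eta),\qquad\|\eta'-\eta\|\le13\,|k(\xi')-k(\xi)| .$$
The inequality shows that $\mathcal H$ is continuous also where $(\xi,\eta)\in Z\times\{0\}$. The equality gives $f(\xi,\eta)-f(\xi',\eta')\in\sigma tP_0+P$.

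Finally, $k'(x)=0$. Given $\varepsilon>0$, we may therefore shrink $\delta$ so that $\|\eta'-\eta\|\le\varepsilon t$. After rescaling time we get $|d_{P_0}f|(x,0)\ge\sigma/(1+\varepsilon)$, and (iv) follows. □

**Remark 4.2.** All the critical points of (7) are removed by an arbitrarily small uniform perturbation. Replace $h$ by $\psi\circ h$, where $\psi$ is smooth, vanishes near $0$ and is uniformly close to the identity. The proof of (iii) is unchanged, while near $Z\times\{0\}$ the new map equals $g(x)p_0$.

In $L^p$ there is room for infinitely many independent copies of the construction. We place them at a dense set of times, as Shkarin [17] does for differential equations.

**Theorem 4.3.** *Let $Y=L^p(0,1)$ with $1\le p<\infty$, $P=\{y\ge0\}$ and $P_0=\{y\ge1\}$. There are a $C^\infty$ map $f:H\to Y$ and a continuous vector field $v$, with $\|v\|\le2$ and $f'v=-1$ everywhere, such that every point of $H$ is critical for $f$.*

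*Proof.* Identify the domain with $\mathbb R\times\ell^2(H)$ and write its points as $x=(t,u^1,u^2,\dots)$. Let $(t_n)$ list each rational number infinitely often. Take $k_n:\mathbb R\to[0,1]$ as in (1), with zero set $\{t_n\}$ and $\varepsilon=2^{-n}/13$. By Theorem 3.2(iv), the function $h_n(x)=h(k_n(t),u^n)$ has bounded derivatives of each order.

Choose nonnegative, essentially unbounded functions $w_n\in Y$ with disjoint supports and $\|w_n\|_p\|h_n\|_{C^n}\le2^{-n}$. Set
$$f(x)=t+\sum_nh_n(x)\,w_n,\qquad v(x)=-\Big(1,\ \big(k_n'(t)\,V(k_n(t),u^n)\big)_{n\ge1}\Big).$$
By uniform convergence, $f$ is of class $C^\infty$ and $v$ is continuous. As before, $\|v\|\le2$ and $f'v=-1$.

Let $x$ satisfy $t=t_n$ and $u^n=0$ for some $n$. If $x$ were regular, there would be $\tilde x$ and $\varepsilon>0$ with $f(\tilde x)\le f(x)-\varepsilon$. On $\{w_n>0\}$ this reads
$$\tilde t+h_n(\tilde x)\,w_n\le t_n-\varepsilon .$$
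Since $w_n$ is unbounded, $h_n(\tilde x)=0$. Hence $\tilde t=t_n$, a contradiction.

Such points $x$ are dense, because each rational occurs with arbitrarily large index and $u^n\to0$ for every element of $\ell^2(H)$. As the critical set is closed, the assertion follows. □

## 5. Mountain Pass and Ljusternik-Schnirelman Points

In this section $P_0\not\subset\operatorname{int}P$. Let $f_0:\mathbb R\times H\to Y$ be the map (7) for $E=\mathbb R$, $g(t)=t$ and $Z=\{0\}$.

**Lemma 5.1.** *Let $M$ be $\mathbb R$ or a compact connected Riemannian manifold without boundary, and let $G\in C^\infty(M)$. On the complete space $X=M\times(\mathbb R\times H)$ define*
$$f(m,t,u)=G(m)\,p_0+f_0(\arctan t,u).$$
*Then $f$ has a descent field, its critical set is $\{G'=0\}\times\{0\}$, and $f^{-1}(cp_0-P)=\{G\le c\}\times\{0\}$ for every $c$.*

*Proof.* The map $(t,u)\mapsto(\arctan t,u)$ is a diffeomorphism onto an open set. Keeping $m$ fixed, we obtain from Theorem 4.1 a descent field, and the regularity of all points with $(t,u)\ne0$. If $G'(m)\ne0$, regularity follows by moving $m$ along the negative gradient flow.

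As in the proof of Theorem 4.1, Lemma 2.5 gives the formula for the sublevel sets. It also shows that a $\sigma$-admissible map at $(m,0)$, with $\sigma>0$, restricts on $M\times\{0\}$ to a $\sigma$-admissible map for $G$. This is impossible if $G'(m)=0$. □

A set $F\subset Y$ is *invariant* if $F-P=F$. Let $F$ be closed and invariant, $A$ open and invariant, and $x_0,x_1\in X$. For a continuous map on a complete space, [4, Theorem 4.2] yields a critical point in $f^{-1}(F\setminus A)$ under the following hypotheses:

(a) $F-\vartheta P_0\subset A$ for some $\vartheta\ge0$;

(b) $x_0$ and $x_1$ belong to $f^{-1}(A)$;

(c) some path from $x_0$ to $x_1$ lies in $f^{-1}(F)$;

(d) no path from $x_0$ to $x_1$ lies in $f^{-1}(A)$;

(e) every sequence in $f^{-1}(F\setminus A)$ along which $|d_{P_0}f|\to0$ has a cluster point.

**Theorem 5.2.** *If $P_0\not\subset\operatorname{int}P$, there is a $C^\infty$ map $f:H\to Y$ which satisfies (a)–(e) with $F=-P$ and $A$ an open half-space, has exactly one critical point, and admits a descent field. In particular, no scalarization of $f$ has a critical point.*

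*Proof.* Apply Lemma 5.1 with $M=\mathbb R$ and $G(m)=-m^2$, so that $X$ is isometric to $H$. Take
$$A=\{y:\lambda_0(y)<-2\lambda_0(p_0)\},\qquad x_0=(-2,0,0),\qquad x_1=(2,0,0).$$
Condition (a) holds for $\vartheta>2\lambda_0(p_0)$. Conditions (b) and (c) follow from $f(m,0,0)=-m^2p_0$.

Every path from $x_0$ to $x_1$ meets $\{m=0\}$, where
$$\lambda_0\circ f=\lambda_0(p_0)\arctan t>-2\lambda_0(p_0).$$
This gives (d). Finally, $f^{-1}(F\setminus A)=[-\sqrt2,\sqrt2]\times\{0\}$ is compact, whence (e). The last assertion follows from Remark 2.3. □

The multiplicity result [4, Theorem 5.6] estimates the critical set through the categories of the sets $f^{-1}(C_\alpha)$. It involves increasing families of open invariant sets $A_\alpha$ and closed invariant sets $C_\alpha$, subject to two conditions at each level $\alpha$:

$(*)$ $C_\alpha\subset A_\beta$ for $\beta>\alpha$, and for each $\vartheta>0$ there is $\varepsilon>0$ with $C_{\alpha+\varepsilon}-\vartheta P_0\subset A_{\alpha-\varepsilon}$;

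$(PS)_\alpha$ a sequence $(x_n)$ has a cluster point whenever $|d_{P_0}f|(x_n)\to0$ and, for each $\delta>0$, eventually $f(x_n)\in C_{\alpha+\delta}\setminus A_{\alpha-\delta}$.

**Theorem 5.3.** *Assume $P_0\not\subset\operatorname{int}P$. Let $M$ be a compact connected Riemannian manifold without boundary and $G\in C^\infty(M)$. There are a $C^\infty$ map $f:M\times H\to Y$ and families $A_\alpha$, $C_\alpha$ such that $(*)$ and $(PS)_\alpha$ hold for all $\alpha\in\mathbb R$ and*
$$f^{-1}(C_\alpha)=\{G\le\alpha\}\times\{0\}.$$
*The critical set of $f$ is $\{G'=0\}\times\{0\}$, yet $f$ admits a descent field.*

*Proof.* Take $f$ from Lemma 5.1, and put
$$A_\alpha=\{\lambda_0<\alpha\lambda_0(p_0)\},\qquad C_\alpha=\{\lambda_0\le\alpha\lambda_0(p_0)\}\cap\big((\max G)\,p_0-P\big).$$
Condition $(*)$ holds with any $\varepsilon>0$ such that $2\varepsilon\lambda_0(p_0)<\vartheta$. The formula for $f^{-1}(C_\alpha)$ follows from Lemma 5.1. These sets are compact, which gives $(PS)_\alpha$. □

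For large $\alpha$, the category of $f^{-1}(C_\alpha)$ in $M\times H$ is that of $M$. So the theory may produce arbitrarily many critical points, none of which is critical for any scalarization.

## 6. The Complexity of Criticality

We use standard facts on Polish spaces and projective sets from [12]. A set is $\mathbf\Sigma^1_2$ if it is a projection of a coanalytic set, and $\mathbf\Pi^1_2$ if its complement is $\mathbf\Sigma^1_2$. Let $N$ be the set of irrational numbers in $]0,1[$. Then $\Lambda\subset\mathbb R$ is $\mathbf\Pi^1_2$ if and only if there is a closed subset $Q$ of $\mathbb R\times N\times N$ such that
$$\mu\in\Lambda\iff\forall\beta\in N\ \exists\alpha\in N:\ (\mu,\alpha,\beta)\in Q .\tag{8}$$
There are $\mathbf\Pi^1_2$ sets which are not $\mathbf\Sigma^1_2$. Such sets are neither Borel, analytic nor coanalytic.

For $f\in C^\infty(\mathbb R\times H,Y)$ write $f_\mu=f(\mu,\cdot)$ and
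$$\mathcal C(f)=\{\mu\in\mathbb R:\ |d_{P_0}f_\mu|(0)=0\}.$$

**Theorem 6.1.** (i) *If $P_0\subset\operatorname{int}P$, the sets $\mathcal C(f)$ are exactly the closed subsets of $\mathbb R$.*

(ii) *If $P_0\not\subset\operatorname{int}P$, the sets $\mathcal C(f)$ are exactly the $\mathbf\Pi^1_2$ subsets of $\mathbb R$. Each such set is obtained from a family in which every $f_\mu$ has a bounded descent field, and $|d_{P_0}f_\mu|\ge1/4$ on all of $H$ whenever $\mu\notin\mathcal C(f)$.*

In view of Theorem 4.1, the main task is a scalar construction. We begin with a known embedding.

**Lemma 6.2.** *Every Polish space is homeomorphic to a closed subset of the unit sphere of $H$.*

*Proof.* Fix a complete metric. For $n\ge1$, let $(\pi_{n,l})_l$ be a countable locally finite partition of unity with supports of diameter at most $2^{-n}$. The map $j=\big(\sqrt{2^{-n}\pi_{n,l}}\big)_{n,l}$ is continuous and injective, with values in the unit sphere.

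If $j(x_m)$ converges, each block of the limit has norm $2^{-n/2}$. So for each $n$ some $\pi_{n,l}(x_m)$ is eventually positive, and $(x_m)$ is a Cauchy sequence. Hence $j$ is a closed embedding. □

**Proposition 6.3.** *Let $\Lambda\subset\mathbb R$ be $\mathbf\Pi^1_2$. Let $E=\mathbb R\times H\times H$ and $g(t,y,z)=-t$. There are a closed set $Z\subset\mathbb R\times E$ and a point $\bar x$, belonging to every section $Z_\mu$, such that:*

(a) *if $\mu\notin\Lambda$, then $|d(g|_{Z_\mu})|\ge1/4$ on $Z_\mu$;*

(b) *if $\mu\in\Lambda$, then $|d(g|_{Z_\mu})|(\bar x)=0$.*

*Proof.* Let $Q$ be as in (8). We build $Z_\mu$ so that a deformation decreasing $g$ must select a single $\beta$ which works against every $\alpha$.

*Step 1: the base.* Let $\Gamma=\{(r,\sin(1/r)):0<r\le1\}$ and
$$T_0=([0,1]\times\Gamma)\cup(N\times\{(0,0)\})\subset\mathbb R^3 .$$
This is a $G_\delta$ set, hence a Polish space. It is connected, since its first part is connected and dense in it. We identify $N$ with the second part, which is closed in $T_0$.

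Every path in $T_0$ starting in $N$ is constant. Indeed, no path in $\Gamma\cup\{(0,0)\}$ can leave $(0,0)$, and $N$ is totally disconnected.

Put $T=T_0^{\mathbb N}$. Regarding $Q$ as a closed subset of $\mathbb R\times T_0\times N$, define
$$O=\{(\mu,b,\beta)\in\mathbb R\times T\times N:\ (\mu,b_n,\beta)\notin Q\text{ for all }n\}.$$
This is a $G_\delta$ subset of $\mathbb R\times T\times\mathbb R$.

*Step 2: the set $Z$.* We use a path space variant of Milnor's infinite join [16]. Let $L$ be the set of $(\mu,b,\omega)\in\mathbb R\times T\times C([0,1],\mathbb R^2)$ such that $\omega(0)=0$, $\omega_1\not\equiv0$, and
$$\big(\mu,b,\omega_2(r)/\omega_1(r)\big)\in O\qquad\text{whenever }\omega_1(r)\ne0 .$$
The last requirement says that the compact set $\{(\mu,b)\}\times\omega([0,1])$ lies in the $G_\delta$ set
$$\{(\mu,b,\zeta):\ \zeta_1=0\ \text{ or }\ (\mu,b,\zeta_2/\zeta_1)\in O\}.$$
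Inclusion of that compact set in a given open set is an open condition on $(\mu,b,\omega)$. Hence $L$ is a $G_\delta$ set, and so it is Polish.

Let $i:T\to H$ and $j:L\to H$ be given by Lemma 6.2. Let $Z_\mu$ consist of the points
$$[0,b]=(0,i(b),0),\qquad b\in T,$$
and
$$[t,b,\omega]=\big(t,\,i(b),\,t\,j(\mu,b,\omega)\big),\qquad t>0,\ (\mu,b,\omega)\in L .$$
The set $Z$ with these sections is closed. For limits with $t=0$ this follows because $i(T)$ is closed and $\|j\|=1$. For limits with $t>0$ it follows because $j$ is a closed embedding.

The coordinates $t$ and $b$ are continuous on $Z_\mu$, and $\omega$ is continuous where $t>0$. Fix $\bar b\in T$ and set $\bar x=[0,\bar b]$.

*Step 3: proof of (a).* Let $\mu\notin\Lambda$. By (8) there is $\beta\in N$ with $(\mu,b,\beta)\in O$ for all $b\in T$. For $\theta\in[0,1]$ put
$$\omega^\theta(r)=r(\theta-r)^+\,(1,\beta)+\omega\big((r-\theta)^+\big).$$
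If $(\mu,b,\omega)\in L$, then $(\mu,b,\omega^\theta)\in L$, and $\omega^\theta$ depends continuously on $(\theta,\omega)$. Moreover $\omega^0=\omega$, while $\bar\omega=\omega^1$ does not depend on $\omega$.

Let $\mathcal K(\cdot,0)$ be the identity of $Z_\mu$. For $s>0$ define
$$\mathcal K([0,b],s)=[s,b,\bar\omega],\qquad\mathcal K([t,b,\omega],s)=[t+s,b,\omega^\theta],\quad\theta=\min\{1,(s/t-1)^+\}.$$
If $s\le t$, the displacement is $\sqrt2\,s$. If $s>t$, it is at most $s+(t+s)+t\le4s$.

The map $\mathcal K$ is clearly continuous where $t>0$. It is continuous where $t=0<s$, because $\theta=1$ nearby, and where $s=0$, by the displacement bound. Since $g$ decreases by exactly $s$, assertion (a) follows.

*Step 4: proof of (b).* Suppose that $\mathcal K$ is $\sigma$-admissible for $g|_{Z_\mu}$ at $\bar x$, with $\sigma>0$ and time interval $[0,\delta]$. We show that $\mu\notin\Lambda$.

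For $b$ near $\bar b$, the first coordinate of $\mathcal K([0,b],\delta)$ is at least $\sigma\delta$. We can therefore write
$$\mathcal K([0,b],\delta)=[t(b),\Phi(b),\omega^b],$$
with continuous dependence on $b$. Choose $r$ such that $\omega_1^{\bar b}(r)\ne0$. On a neighborhood $\mathcal V$ of $\bar b$, the function $\beta(b)=\omega_2^b(r)/\omega_1^b(r)$ is continuous, takes values in $N$, and satisfies
$$(\mu,\Phi(b),\beta(b))\in O .\tag{9}$$

By the definition of the product topology, there is $n$ such that $\mathcal V$ contains every point $b^\gamma$ obtained from $\bar b$ by replacing its $n$-th coordinate with $\gamma\in T_0$. Since $T_0$ is connected, $\beta(b^\gamma)$ is a constant $\beta\in N$.

Now let $\alpha\in N$. The $n$-th coordinate of the $T$-component of $s\mapsto\mathcal K([0,b^\alpha],s)$ is a path in $T_0$ starting at $\alpha$. By Step 1 it is constant, so $\Phi(b^\alpha)_n=\alpha$. Then (9) gives $(\mu,\alpha,\beta)\notin Q$. As $\alpha$ is arbitrary, $\mu\notin\Lambda$ by (8). □

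*Proof of Theorem 6.1.* (i) The set $\mathcal C(f)$ is closed by Proposition 2.4. Conversely, given a closed subset of $\mathbb R$, take $k$ as in (1), $p\in P_0$ and $f(\mu,x)=k(\mu)\langle x,e_0\rangle p$.

(ii) Let $\Lambda$ be $\mathbf\Pi^1_2$. Apply the parametric form of Theorem 4.1 to the set $Z$ of Proposition 6.3. Identify $E\times H$ with $H$ by an affine isometry sending $(\bar x,0)$ to $0$. The resulting family satisfies $\mathcal C(f)=\Lambda$ and has the additional properties stated.

It remains to show that $\mathcal C(f)$ is always $\mathbf\Pi^1_2$. Fix rational numbers $\sigma,\delta>0$ and a dense sequence $a_n=(\xi_n,t_n)$ in $D=\mathrm B_\delta(0)\times[0,\delta]$, with $t_n>0$. A sequence $(z_n)\in H^{\mathbb N}$ has the form $(\mathcal H(a_n))$ for a continuous $\mathcal H:D\to H$ if and only if
$$\forall a\in D:\qquad\lim_{l\to\infty}\operatorname{diam}\{z_n:\|a_n-a\|<1/l\}=0 .$$
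This is a coanalytic condition on $(z_n)$. Since $P_0$ is closed, such an $\mathcal H$ is $\sigma$-admissible for $f_\mu$ if and only if
$$\|z_n-\xi_n\|\le t_n,\qquad f_\mu(\xi_n)-f_\mu(z_n)\in\sigma t_nP_0\qquad\text{for all }n .$$
This is a closed condition on $(\mu,(z_n))$. Hence $\mathbb R\setminus\mathcal C(f)$ is a countable union of projections of coanalytic sets, and so it is $\mathbf\Sigma^1_2$. □

**Corollary 6.4.** *Let $Y=L^2(0,1)$, $P=\{y\ge0\}$ and $P_0=\{y\ge1\}$. If ZFC is consistent, it neither proves nor refutes that $\mathcal C(f)$ is Lebesgue measurable for every $f\in C^\infty(\mathbb R\times H,Y)$.*

*Proof.* By Theorem 6.1, the statement is equivalent to the measurability of all $\mathbf\Pi^1_2$ subsets of $\mathbb R$. This fails under the axiom of constructibility [10, Chapter 25]. It holds under Martin's axiom together with the negation of the continuum hypothesis [15]. □

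We end with a comment on dimensions. The maps in Theorems 4.1, 5.2, 5.3 and 6.1(ii) take values in a plane of $Y$, so these results already apply to $Y=\mathbb R^2$, $P=\mathbb R^2_+$ and $P_0=(1,0)+P$. On the other hand, Theorems 4.1 and 6.1(ii) require an infinite dimensional domain. On $\mathbb R^n$, Peano's theorem provides an integral curve of any descent field through every point, which excludes Theorem 4.1(i)–(ii) for $Z=\{0\}$. Moreover, the continuous maps from a compact set into $\mathbb R^n$ form a Polish space, so the sets $\mathcal C(f)$ are then coanalytic. We do not know whether they must be Borel.
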